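\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ii}{{\rm i}}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathcal K}

\begin{document}

\title{Empirical process of residuals for regression models\\ with $1/f$ errors, and multiplicative chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares residuals in a linear regression with intercept. The errors are a moving average with power-law coefficients, and the memory parameter is $d=1/2$ or, more generally, $(d-1/2)\log n$ converges. For innovations with four moments, smooth or not, we expand the residual empirical distribution function in an infinite series, with an error that is a negative power of $n$. The generating function of the random coefficients converges to the total mass of a complex Gaussian multiplicative chaos. If the innovations have all exponential moments, the same chaos counts the residuals above levels of order $\log n$; for $d=1/2$ this holds up to any fixed fraction, less than one, of the largest residual. For $d=1/2$ we also find the limit of the empirical characteristic function at every frequency. It is an imaginary chaos below a critical frequency, and normal from there on.
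\end{abstract}

\section{Introduction}
Let the observations follow the regression
\begin{equation}\label{eq:model}
Y_i=\beta_0^\top g(i/n)+\beta_1X_i+\ve_i,\qquad i=1,\ldots,n,
\end{equation}
with a smooth trend that contains an intercept, and a random predictor $X_i$. The errors are a moving average of i.i.d.\ innovations $\eta_j$, with coefficients $c_k$ of order $k^{-(1+\alpha)/2}$, so that the memory parameter is $d=(1-\alpha)/2$. Our subject is the distribution of the least squares residuals,
$$
\hat F_n(x)=\frac1n\sum_{i=1}^n\mathbf 1_{\{\hat\ve_i\le x\}} .
$$

For fixed $\alpha\in(0,1)$, the empirical process of the errors has an expansion in multilinear forms $\ve_{n,r}$ of the innovations, dominated by its first term \cite{DT,HH,Wu}. Residuals were studied in \cite{CL}. Lorek and Kulik \cite{LK} showed that fitting an intercept removes the first term, and that for $\alpha<1/2$ the limit is quadratic, of the form $Z_2-Z_1^2/2$. They pointed to higher order expansions, fixed designs and density estimation as further problems. For fixed $\alpha<0$ the errors are nonstationary and the theory is based on local times \cite{Jeg}. At the boundary $\alpha=0$, which is $1/f$ noise, Duffy and Kasparis \cite{DK} proved laws of large numbers for additive and kernel functionals. We know of no fluctuation theory for the empirical distribution there.

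To see what to expect, note that $\ve_{n,r}/n$ scales like $n^{-r\alpha/2}$. If $\alpha\log n$ is bounded, these powers no longer separate the terms. This happens at ordinary sample sizes: the simulation in \cite{LK} with $n=100$ and $\alpha=0.2$ has $\alpha\log n<1$. The whole series should then be summed, and formally
$$
\sum_{r\ge0}z^r\ve_{n,r}=\sum_{i=1}^n\prod_{k\ge0}(1+zc_k\eta_{i-k}).
$$
At $\alpha=0$ all dyadic ranges of $k$ contribute equally to the product, as in a multiplicative cascade. The product diverges because of the remote past. But the remote past acts on the sample as a constant, and the fitted intercept removes it. Thus the cancellation found in \cite{LK} is what allows the series to be summed for residuals.

We prove that the sum is a Gaussian multiplicative chaos $\M(z)$, whatever the law of the innovations, provided it has four moments. Its Taylor coefficients give every order of the residual empirical process (Theorem \ref{thm:edf}), the first nontrivial one being the counterpart of $Z_2-Z_1^2/2$. Its values on the imaginary axis give the empirical characteristic function at low frequencies (Theorem \ref{thm:main}); for $\alpha=0$ all other frequencies have normal limits (Theorem \ref{thm:clt}). Under exponential moments, its values on the real axis give the tails of $\hat F_n$ (Theorem \ref{thm:tail}).

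Multiplicative chaos is due to Kahane \cite{Kah}. Its complex version, and the transition to normal limits, are known for Gaussian fields \cite{LRV,JSW,Lac}. It arises from fractional Brownian fields as the Hurst index tends to zero \cite{HN}. Its role in counting high values was predicted for Gaussian $1/f$ noise in \cite{FLR}, and proved for the Gaussian free field in \cite{BL}. Non-Gaussian chaos has been built from sums of independent random fields \cite{Jun,KK}. A moving average lacks that structure, since each innovation acts at every scale, and we use its causality instead. From the branching random walk we borrow $L^p$ estimates at complex arguments \cite{Big}, and the passage from such estimates to expansions \cite{Big,KMS}. Martingale projections are used as in \cite{HH,Wu}.

We do not optimize the polynomial rates. General slowly varying factors in $c_k$ and the limit law of the largest residual are not treated.

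\section{Preliminaries: the error sequence and its chaos}
We write $z=a+\ii b$, and $\Phi,\phi$ for the standard normal distribution function and density. The positive constants $C,c,\kappa$ do not depend on $n$ and may change from line to line. The assumptions are as follows.
\begin{itemize}
\item[(E)] The $\eta_j$, $j\in\mathbb Z$, are i.i.d.\ with $\E\eta=0$, $\E\eta^2=1$, $\E\eta^4<\infty$. The parameter $\alpha=\alpha_n$ satisfies $\alpha\log n\to\lambda\in\mathbb R$. The coefficients may depend on $n$. They vanish for $k<0$ and, uniformly in $n$,
$$
c_0=O(1),\qquad c_k=k^{-1/2}(n/k)^{\alpha/2}\bigl(1+O(k^{-1})\bigr),\quad k\ge1 .
$$
The errors are $\ve_i=\sum_{j\in\mathbb Z}\bigl(c_{i-j}-c_{-j}\mathbf 1_{\{j\le-n\}}\bigr)\eta_j$.
\item[(P)] The coordinates of $g$ are linearly independent $C^1$ functions on $[0,1]$, the first being $1$. The $X_i$ are i.i.d., nondegenerate and independent of the innovations, and $\E X_1^4<\infty$. The term $\beta_1X_i$ may also be absent.
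\end{itemize}
For some results we add
\begin{itemize}
\item[(M)] $\E e^{a\eta}<\infty$ for all real $a$.
\end{itemize}
The subtracted term in $\ve_i$ does not depend on $i$, so it does not affect the residuals. It makes the series converge, because $|c_{k+i}-c_k|\le Cn^{-1/2}(n/k)^{(3+\alpha)/2}$ for $k\ge n$ and $0\le i\le2n$. Up to a scale factor with a nonzero limit, (E) covers FARIMA errors with $d=(1-\alpha_n)/2$ and a fixed causal and invertible ARMA part.

For $0\le m\le n$ let
$$
\sigma_m^2=\sum_{k<m}c_k^2,\qquad
\Lambda_m(z)=\prod_{k<m}\E e^{zc_k\eta},\qquad
\Psi_m(z)=e^{-z^2\sigma_m^2/2}\Lambda_m(z).
$$
Let $F_n$ be the distribution function of the forecast error $\sum_{k<n}c_k\eta_k$. Call a compact set $\K\subset\mathbb C$ \emph{admissible} if it lies on the imaginary axis or if (M) holds. On such a set, for bounded real $w$,
\begin{equation}\label{eq:factor}
e^{-z^2w^2/2}\,\E e^{zw\eta}=1+\tfrac16z^3w^3\E\eta^3+O(|zw|^4).
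\end{equation}
Hence, with $\xi_n=\frac16\E\eta^3\sum_{k<n}c_k^3=O(1)$ and $1\le m\le n$,
\begin{equation}\label{eq:Psi}
|\Psi_m|\le C,\qquad|\Psi_n-\Psi_m|\le Cm^{-1/2},\qquad\Psi_n(z)=1+\xi_nz^3+O(|z|^4).
\end{equation}
Put $\ell(\delta)=\int_\delta^1s^{-1-\alpha}ds$ and $v=\max\{1,(e^\lambda-1)/\lambda\}$, the ratio being $1$ at $\lambda=0$. Then $\sigma_n^2/\log n\to(e^\lambda-1)/\lambda$ and, uniformly in $1\le m\le n$ and $1/n\le\delta\le1$,
\begin{equation}\label{eq:ell}
\sigma_n^2-\sigma_m^2=\ell(m/n)+O(1/m),\qquad\ell(\delta)\le(v+o(1))\log(1/\delta).
\end{equation}

Let $B$ be a two-sided Brownian motion, and let $\Pi$ be the orthogonal projection in $L^2[0,1]$ on the span of the coordinates of $g$. For $u\in[0,1]$ and $0<\delta\le1$ define
\begin{align*}
G^\alpha_\delta(u)&=\int_{-\infty}^{u-\delta}\Bigl((u-s)^{-(1+\alpha)/2}-|s|^{-(1+\alpha)/2}\mathbf 1_{\{s\le-1\}}\Bigr)dB(s),\\
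\M^\alpha_\delta(z)&=e^{-z^2\ell(\delta)/2}\int_0^1\exp\bigl(z(G^\alpha_\delta-\Pi G^\alpha_\delta)(u)\bigr)du .
\end{align*}
We have $\Var\,G^\alpha_\delta(u)=\ell(\delta)+O(1)$. For $\alpha=0$ this is a regularized log-correlated field, and the normalizing factor is $\delta^{z^2/2}$. Set
$$
\D=\bigcup_{1<p\le2}\bigl\{z:(p-1)a^2+b^2<2(1-1/p)\bigr\},\qquad\D_v=v^{-1/2}\D .
$$
The open set $\D$ contains the open unit disc and $(-\sqrt2,\sqrt2)$, and $|b|<1$ on it.

\begin{lem}\label{lem:chaos}
As $\delta\to0$, $\M^0_\delta$ converges in probability, locally uniformly on $\D$, to a random analytic function $\M$, and
$$
\M(z)=1+\sum_{r\ge2}\Z_rz^r,\qquad|z|<1 .
$$
No $\Z_r$, $r\ge2$, is almost surely constant. For real $|\gamma|<\sqrt2$, $\M(\gamma)>0$ almost surely.
\end{lem}
Statements of this kind are standard. The proof for our regularization is in Section \ref{sec:lrd}.

\section{Results}
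\subsection{Empirical transform of residuals}
All further results on $\hat F_n$ rest on the following theorem. Let
$$
A_n(z)=e^{-z^2\sigma_n^2/2}\,\frac1n\sum_{i=1}^ne^{z\hat\ve_i}.
$$

\begin{thm}\label{thm:main}
Assume {\rm(E)} and {\rm(P)}. On a suitable probability space there are, for each $n$, a copy of $\M$ and a random analytic function $\M_n$ on $\D_v$, with Taylor series $1+\sum_{r\ge2}\Z_{n,r}z^r$, such that $\M_n-\M\to0$ in probability, locally uniformly on $\D_v$, and
$$
A_n(z)=\Psi_n(z)\M_n(z)+O_P(n^{-\kappa})
$$
\begin{itemize}
\item[{\rm(a)}] for each $z=\ii t$ with $|t|<v^{-1/2}$;
\item[{\rm(b)}] under {\rm(M)}, uniformly on each compact subset of $\D_v$.
\end{itemize}
The exponent $\kappa>0$ depends on $t$ or on the compact set. If $\alpha_n\equiv0$, one can take $\M_n=\M$.
\end{thm}

From now on we work on this space. The law of the innovations enters the approximation only through the deterministic factor $\Psi_n$. For $1/f$ noise, part (a) gives the order $n^{-t^2/2}$ for the empirical characteristic function when $|t|<1$. The next result covers the other frequencies.

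\begin{thm}\label{thm:clt}
Assume {\rm(E)} and {\rm(P)}, with $\alpha_n\equiv0$ and coefficients not depending on $n$. Let $\rho_t(h)=\E e^{\ii t(\ve_h-\ve_0)}$, and let $N$ be circular complex normal with $\E|N|^2=1$.
\begin{itemize}
\item[{\rm(a)}] If $|t|>1$, then $n^{-1/2}\sum_{i=1}^ne^{\ii t\hat\ve_i}\stackrel d\to\tau N$, where $\tau^2=1+2\sum_{h\ge1}{\rm Re}\,\rho_t(h)<\infty$.
\item[{\rm(b)}] If $|t|=1$, then $(n\log n)^{-1/2}\sum_{i=1}^ne^{\ii t\hat\ve_i}\stackrel d\to\tau N$, where $\tau^2=2\lim_{h\to\infty}h\rho_t(h)<\infty$.
\end{itemize}
In both cases $\tau>0$ if, for instance, $\eta$ has a positive characteristic function.
\end{thm}

\subsection{Empirical process of residuals: the centre}\label{sec:centre}
The innovations may be discrete, so we differentiate a smoothed version of $F_n$. Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$, equal to $1$ on some $[-t_0,t_0]$, $t_0>0$, with compact support in $(-v^{-1/2},v^{-1/2})$. The role of $F_n^{(r)}$ is played by
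$$
F_{n,r}(x)=\frac1{2\pi}\int(-\ii t)^{r-1}e^{-\ii tx}\chi(t)\Lambda_n(\ii t)\,dt,\qquad r\ge1 .
$$
By (\ref{eq:Psi}) and dominated convergence, uniformly in $x$,
\begin{equation}\label{eq:Fnr}
\sigma_n^rF_{n,r}(\sigma_nx)\to\Phi^{(r)}(x).
\end{equation}

\begin{thm}\label{thm:edf}
Assume {\rm(E)} and {\rm(P)}. For some $\kappa>0$,
$$
\sup_{x\in\mathbb R}\Bigl|\hat F_n(x)-F_n(x)-\sum_{r=2}^\infty(-1)^r\Z_{n,r}F_{n,r}(x)\Bigr|=O_P(n^{-\kappa}).
$$
The series converges absolutely and uniformly. For fixed $R\ge1$, the terms with $r>R$ add up to $O_P(\sigma_n^{-R-1})$, and their derivatives to $O_P(\sigma_n^{-R-2})$, uniformly in $x$.
\end{thm}

The $r$th term has size $(\log n)^{-r/2}$, so no fixed number of terms gives polynomial accuracy. Taking $R=2$ and using (\ref{eq:Fnr}), we get the limit of the residual empirical process.

\begin{cor}\label{cor:ks}
Under {\rm(E)} and {\rm(P)}, uniformly in $x$,
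$$
\sigma_n^2\,(\hat F_n-F_n)(\sigma_nx)=\Z_2\,\phi'(x)+o_P(1).
$$
\end{cor}

\begin{rem}
For $g\equiv1$ we have $\Z_2=Z_2-Z_1^2/2$, where $Z_1=\lim\int G^0_\delta$ and $2Z_2=\lim\bigl(\int(G^0_\delta)^2-\log(1/\delta)\bigr)$. This is the form of the limit in \cite{LK}. A fixed design changes only the projection $\Pi$.
\end{rem}

\subsection{Empirical process of residuals: the tails}
At distance of order $\log n$ from the centre, all terms of the series contribute to the leading order.

\begin{thm}\label{thm:tail}
Assume {\rm(E)}, {\rm(P)} and {\rm(M)}. For every $0<\gamma_0<\sqrt{2/v}$,
$$
\sup_{0\le\gamma\le\gamma_0}\left|\frac{1-\hat F_n(\gamma\sigma_n^2)}{1-\Phi(\gamma\sigma_n)}-\Psi_n(\gamma)\M_n(\gamma)\right|=O_P(\sigma_n^{-1}).
$$
If $\lambda\ge0$, the constant $\sqrt{2/v}$ is sharp: $\sigma_n^{-2}\max_i\hat\ve_i\to\sqrt{2/v}$ in probability.
\end{thm}

For $1/f$ noise the relative frequency of high residuals therefore has a random limit. The lower tail is obtained by changing signs.

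\subsection{Residual empirical process with estimated scale}
Tests of normality use residuals divided by $\hat s$, where $\hat s^2=n^{-1}\sum_i\hat\ve_i^2$.

\begin{cor}\label{cor:scale}
Under {\rm(E)} and {\rm(P)}, uniformly in $x$,
$$
\sigma_n^3\bigl(\hat F_n(\hat sx)-\Phi(x)\bigr)=-(\Z_3+\xi_n)\,\phi''(x)+o_P(1).
$$
\end{cor}

\begin{rem}
Skewness moves the Kolmogorov--Smirnov statistic only by an amount comparable with its random fluctuation. If $\E\eta^3=0$, the statistic has the same limit law as for Gaussian innovations, even when $\eta$ takes only two values.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:scale}]
Let $s^2=\sigma_n^2+2\Z_{n,2}$, which is positive with probability tending to one. By (\ref{eq:Psi}), uniformly on the support of $\chi$,
\begin{equation}\label{eq:third}
\Lambda_n(\ii t)\M_n(\ii t)=e^{-s^2t^2/2}\bigl(1+(\Z_{n,3}+\xi_n)(\ii t)^3+O_P(t^4)\bigr).
\end{equation}
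Lemma \ref{lem:tilt} below with $\gamma=0$, and Fourier inversion, give
$$
\hat F_n(sx)=\Phi(x)-s^{-3}(\Z_{n,3}+\xi_n)\phi''(x)+O_P(\sigma_n^{-4}).
$$
By (\ref{eq:star}) below, at $t=n^{-\kappa/3}$ the expression (\ref{eq:third}) is within $O_P(n^{-\kappa})$ of
$$
n^{-1}\sum_ie^{\ii t\hat\ve_i}=1-\hat s^2t^2/2+O_P(t^3\sigma_n^3).
$$
Here we used $\sum_i\hat\ve_i=0$, $\E|\ve_i|^3\le C\sigma_n^3$ and $\max_i|\hat\ve_i-\ve_i|=O_P(1)$; see Section \ref{sec:lrd}. Hence $\hat s^2-s^2=O_P(n^{-\kappa/3}\sigma_n^3)$, and $s$ may be replaced by $\hat s$.
\end{proof}

\subsection{Error density estimation}
Let $K$ be a probability density of bounded variation and $K_h=K(\cdot/h)/h$. Put $\hat f_h(x)=\int K_h(x-y)\,d\hat F_n(y)$ and $f_{n,h}(x)=\int K_h(x-y)\,dF_n(y)$. The following is a boundary analogue of the conjecture in \cite{LK}. That conjecture concerns fixed $\alpha>0$ and is not addressed here.

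\begin{cor}
Assume {\rm(E)} and {\rm(P)}, and let $n^{-\kappa/2}\le h\le1$, with $\kappa$ from Theorem \ref{thm:edf}. Then, uniformly in $x$,
$$
\sigma_n^3\,(\hat f_h-f_{n,h})(\sigma_nx)=\Z_2\,\phi''(x)+o_P(1).
$$
\end{cor}

\begin{proof}
After integration by parts, the remainder in Theorem \ref{thm:edf} contributes $O_P(n^{-\kappa}/h)$. The derivative of the series is $\Z_{n,2}F_{n,3}+O_P(\sigma_n^{-4})$. Now use (\ref{eq:Fnr}) and $h/\sigma_n\to0$.
\end{proof}

\section{Technical details}
We first replace each $e^{z\ve_i}$ by its forecast made $m$ steps earlier (the martingale part). For large $m$, the forecasts of the errors are uniformly close to a Gaussian field (the long memory part).

Let $\HH_i=\sigma(\eta_j,j\le i)$ and $\ve_i^{(m)}=\E[\ve_i|\HH_{i-m}]$. For $1\le i\le n$ and $0\le m\le n$ we have $\ve_i-\ve_i^{(m)}=\sum_{k<m}c_k\eta_{i-k}$. The coefficients of $\ve_i^{(m)}$ have a bounded sum of absolute cubes, and their squares add up to $\sigma_n^2-\sigma_m^2+O(1)$. By (\ref{eq:factor}), on admissible sets and for $1\le p\le2$,
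\begin{equation}\label{eq:forecast}
\E[e^{z\ve_i}|\HH_{i-m}]=\Lambda_m(z)e^{z\ve_i^{(m)}},\qquad
\bigl\|e^{z\ve_i^{(m)}}\bigr\|_p\le Ce^{pa^2(\sigma_n^2-\sigma_m^2)/2}.
\end{equation}
Write $G_\delta=G^\alpha_\delta$, and define complex measures on $[0,1]$ by
$$
\mu^z_m(I)=\frac{e^{-z^2\sigma_n^2/2}}n\sum_{i\ge1:\,i/n\in I}\E[e^{z\ve_i}|\HH_{i-m}],\qquad
\nu^z_\delta(I)=e^{-z^2\ell(\delta)/2}\int_Ie^{zG_\delta(u)}du .
$$
The fitted trend is not adapted to $(\HH_i)$. We handle it with the norm $\|\mu\|_*=|\mu[0,1]|+\int_0^1|\mu[0,u]|\,du$, for which integration by parts gives
\begin{equation}\label{eq:parts}
\Bigl|\int w\,d\mu\Bigr|\le\|w\|_{C^1}\|\mu\|_* .
\end{equation}

For random functions on a set, $V_n=O^*_P(r_n)$ means that $|V_n(z)|\le r_nR_nU_n(z)$, where $R_n=O_P(1)$ does not depend on $z$ and $\sup_{n,z}\E U_n(z)<\infty$. Such a bound may be integrated against deterministic measures, which may depend on $n$. For analytic functions, the mean value inequality turns it into a uniform $O_P(r_n)$ bound on compact subsets of the interior.

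\subsection{Martingale part}
\begin{lem}\label{lem:lag}
Let $1<p\le2$, $1\le m,N\le n$, and let $U_i$ be $\HH_i$-measurable. Then
$$
\Bigl\|\frac1n\sum_{i=1}^N\bigl(U_i-\E[U_i|\HH_{i-m}]\bigr)\Bigr\|_p\le C(m/n)^{1-1/p}\max_i\|U_i\|_p .
$$
The same holds for integrals over $[0,x]\subset[0,1]$ of a process adapted to $B$, with a lag $\delta\le1$ in place of $m/n$.
\end{lem}

\begin{proof}
Within a residue class modulo $m$ the summands are martingale differences $d_j$, at most $2n/m$ in number. They satisfy $\E|\sum d_j|^p\le C\sum\E|d_j|^p$ by \cite{vBE}. Add the $L^p$ norms over the $m$ classes. In continuous time, write $u=w+j\delta$ and integrate over $w\in[0,\delta)$.
\end{proof}

\begin{lem}\label{lem:tele}
Let $\K\subset\D_v$ be compact. There is $\zeta\in(0,1/2]$ such that, for large $n$ and all $z\in\K$:
\begin{itemize}
\item[{\rm(a)}] $\E\|\mu^z_0-\mu^z_m\|_*\le C(m/n)^\zeta$, if $\K$ is admissible and $m\le n$ is a power of two;
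\item[{\rm(b)}] $\E\|\nu^z_{\delta'}-\nu^z_\delta\|_*\le C\delta^\zeta$ and $\E\|\nu^z_\delta\|_*\le C$, if $1/n\le\delta'\le\delta\le1$.
\end{itemize}
For $\alpha=0$, {\rm(b)} holds on compact subsets of $\D$ for all $0<\delta'\le\delta\le1$.
\end{lem}

\begin{proof}
After splitting $\K$ into finitely many pieces, we may assume that $v((p-1)a^2+b^2)/2\le1-1/p-2\zeta$ on $\K$ for a single $p$. By (\ref{eq:Psi}), (\ref{eq:ell}) and (\ref{eq:forecast}), the variables $U_i=e^{-z^2\sigma_n^2/2}\E[e^{z\ve_i}|\HH_{i-k}]$ satisfy
\begin{equation}\label{eq:Lp}
\|U_i\|_p\le C\exp\Bigl(\tfrac12\bigl((p-1)a^2+b^2\bigr)(\sigma_n^2-\sigma_k^2)\Bigr)\le C\Bigl(\frac n{k\vee1}\Bigr)^{1-1/p-\zeta}.
\end{equation}
Lemma \ref{lem:lag} with lag $k'=2k\vee1$ gives $\E\|\mu_k^z-\mu_{k'}^z\|_*\le C(k'/n)^\zeta$. Summing along $0,1,2,4,\ldots,m$ proves (a).

For $\delta'\le\delta$, the density of $\nu^z_\delta$ at $u$ is the conditional expectation of the density of $\nu^z_{\delta'}$, given the increments of $B$ up to time $u-\delta$. The bound (\ref{eq:Lp}) holds for the latter density, with $\ell(\delta')$ and $1/\delta'$ in place of $\sigma_n^2-\sigma_k^2$ and $n/(k\vee1)$. Doubling the lag from $\delta'$ up to $\delta$ gives the first bound in (b). The second follows because $\E\|\nu_1^z\|_*\le C$.
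\end{proof}

\subsection{Long memory part}\label{sec:lrd}
By Young's inequality, $\int g\,(G_{\delta'}-G_\delta)$ has $L^2$ norm at most $C\int_{\delta'}^\delta s^{-(1+\alpha)/2}ds\le C\delta^{1/2}$. Hence, in the ranges of Lemma \ref{lem:tele}(b),
\begin{equation}\label{eq:proj}
\|\Pi G_\delta\|_{C^1}=O_P(1),\qquad\|\Pi G_{\delta'}-\Pi G_\delta\|_{C^1}=O_P(\delta^{1/2}).
\end{equation}
We have $\M^\alpha_\delta(z)=\int e^{-z\Pi G_\delta}d\nu_\delta^z$. Apply (\ref{eq:parts}), (\ref{eq:proj}) and Lemma \ref{lem:tele}(b) on a compact neighbourhood of $\K$, and then the mean value inequality. This gives
\begin{equation}\label{eq:cauchy}
\sup_\K|\M^\alpha_{\delta'}-\M^\alpha_\delta|=O_P(\delta^\zeta),
\end{equation}
where the tightness is uniform in $n$, $\delta$ and $\delta'$.

\begin{proof}[Proof of Lemma \ref{lem:chaos}]
Convergence follows from (\ref{eq:cauchy}) with $\alpha=0$. Since $g$ contains the constant, each $\M^\alpha_\delta$ has value $1$ and derivative $0$ at the origin.

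Add $y\,\omega(s)ds$ to $dB(s)$, where $y\in\mathbb R$ and $\omega$ is bounded with compact support. The new law of $B$ is equivalent to the old one, and $G^0_\delta$ changes by $yh_\delta$, where $h_\delta$ converges uniformly to a bounded function $h$. By Abel inversion, every $h\in C_c^\infty(0,1)$ can be obtained. The $r$th Taylor coefficient of $\M^0_\delta$ becomes a polynomial in $y$ of degree at most $r$, in which $y^r$ has coefficient $\int(h_\delta-\Pi h_\delta)^r/r!$. If $\Z_r$ were constant, taking the $r$th difference in $y$ and letting $\delta\to0$ would give $\int(h-\Pi h)^r=0$. For $r\ge2$ this fails when $h$ is a sufficiently narrow positive bump.

For real $\gamma$, (\ref{eq:proj}) shows that $\M(\gamma)>0$ exactly when $L=\lim\nu^\gamma_\delta[0,1]>0$. This limit holds in $L^1$, so $\E L=\E\nu_1^\gamma[0,1]>0$. The event $\{L=0\}$ is invariant under the shifts above, which are dense in the Cameron--Martin space. Such an event has probability $0$ or $1$ \cite[Section 2.5]{Bog}, hence $0$.
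\end{proof}

Let $S$ be the right-continuous step function on $\mathbb R$ with $S(0)=0$ and jump $\eta_j$ at $j$. Since $\E\eta^4<\infty$, the strong approximation of \cite{KMT}, applied on each half-line, gives a Brownian motion $W$ with $\sup_x|S(x)-W(x)|/(1+|x|)^{1/4}<\infty$ almost surely. From now on $B(s)=n^{-1/2}W(ns)$, and $G^\alpha_\delta$, $\M^\alpha_\delta$, $\M$ are built from this $B$. Until Section \ref{sec:clt}, $m$ is the largest power of two not exceeding $n^{7/8}$, and $\delta_n=m/n$.

Let $\Delta_n$ be the function in the span of $g$ fitted to $\ve_1,\ldots,\ve_n$ by least squares.

\begin{lem}\label{lem:couple}
Under {\rm(E)} and {\rm(P)},
$$
\sup_{0<u\le1}\bigl|\ve^{(m)}_{\lceil nu\rceil}-G_{\delta_n}(u)\bigr|=O_P(n^{-3/16}),\qquad
\|\Delta_n-\Pi G_{\delta_n}\|_{C^1}=O_P(n^{-1/16}).
$$
\end{lem}

\begin{proof}
Write $G_{\delta_n}(u)=\int k_u\,dB$ and $S_n(s)=n^{-1/2}S(ns)$. By (E), $\ve_i^{(m)}-\int k_{i/n}\,dS_n$ has variance $O(m^{-2})$, so its maximum over $i$ is $O_P(n^{1/2}/m)$. Next,
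$$
|S_n(s)-B(s)|\le O_P(n^{-1/4})(1+|s|)^{1/4},\qquad\int(1+|s|)^{1/4}|dk_u(s)|\le C\delta_n^{-1/2}.
$$
Integration by parts gives $\sup_u|\int k_u\,d(S_n-B)|=O_P(n^{-1/4}\delta_n^{-1/2})$.

For $|u-u'|\le1/n$, the Gaussian variable $G_{\delta_n}(u)-G_{\delta_n}(u')$ has variance at most $C|u-u'|/\delta_n$. By Kolmogorov's criterion, the oscillation of $G_{\delta_n}$ on an interval of length $1/n$ has fourth moment $O((n\delta_n)^{-2})$. The largest of $n$ such oscillations is again $O_P(n^{-1/4}\delta_n^{-1/2})$. This proves the first claim.

The vector $n^{-1}\sum_ig(i/n)(\ve_i-\ve_i^{(m)})$ has $L^2$ norm at most $Cn^{-1/2}\sum_{k<m}|c_k|\le C\delta_n^{1/2}$. By the first claim, $n^{-1}\sum_ig(i/n)\ve_i=\int gG_{\delta_n}+O_P(n^{-1/16})$. The discrete and continuous Gram matrices of $g$ differ by $O(1/n)$, which gives the second claim.
\end{proof}

It remains to account for the random predictor. Let $X^\perp$ be the vector of residuals of $(X_i)$ on $(g(i/n))$. Then
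$$
\hat\ve_i=\ve_i-\Delta_n(i/n)-\theta X_i^\perp,\qquad\theta=\langle\ve,X^\perp\rangle/|X^\perp|^2 .
$$
By (P), $|X^\perp|^2/n\to\Var X_1$ in probability, $\max_i|X_i^\perp|=O_P(n^{1/4})$, and
\begin{equation}\label{eq:X}
\E|\langle w,X^\perp\rangle|^2\le C|w|^2\qquad\text{for every fixed }w\in\mathbb C^n .
\end{equation}
Conditioning on the errors gives $\theta=O_P(\sqrt{\log n/n})$, so $\max_i|\theta X_i^\perp|=o_P(1)$. Also $\E[e^{a\ve_i}|X_i^\perp|]\le Ce^{a^2\sigma_n^2/2}$. Therefore, for all $b$, and for $a=0$ or, under (M), bounded $a$,
\begin{equation}\label{eq:slope}
\frac1n\sum_i\Bigl(e^{z\hat\ve_i}-e^{z(\ve_i-\Delta_n(i/n))}\Bigr)=|z|\,e^{a^2\sigma_n^2/2}\,O_P^*\bigl(\sqrt{\log n/n}\bigr).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
Put $\M_n=\M^{\alpha_n}_{\delta_n}$, and let $\K\subset\D_v$ be compact and admissible. Since $\sup_\K vb^2<1$, (\ref{eq:ell}) and (\ref{eq:slope}) give
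$$
A_n(z)=\int e^{-z\Delta_n}d\mu_0^z+O_P^*(n^{-\kappa}).
$$
By Lemma \ref{lem:tele}(a), $\|\mu_0^z-\mu_m^z\|_*=O^*_P(n^{-\zeta/8})$. By (\ref{eq:Psi}), (\ref{eq:ell}) and (\ref{eq:forecast}), the mass of $\mu_m^z$ at $i/n$ is
$$
n^{-1}\bigl(\Psi_n(z)+O(m^{-1/2})\bigr)e^{-z^2\ell(\delta_n)/2}e^{z\ve_i^{(m)}} .
$$
Moving mass by at most $1/n$ changes a measure, in the norm $\|\cdot\|_*$, by at most $1/n$ times its total variation. So Lemma \ref{lem:couple} yields
$$
\|\mu_m^z-\Psi_n(z)\nu^z_{\delta_n}\|_*\le O_P(n^{-3/16})\,|\nu^z_{\delta_n}|([0,1])=O^*_P(n^{-1/8}),
$$
because $\E|\nu^z_{\delta_n}|([0,1])\le Ce^{b^2\ell(\delta_n)/2}\le C\delta_n^{-1/2}$. By (\ref{eq:parts}) we may thus replace $\mu_0^z$ by $\Psi_n(z)\nu^z_{\delta_n}$. By Lemmas \ref{lem:tele}(b) and \ref{lem:couple} we may then replace $\Delta_n$ by $\Pi G_{\delta_n}$. The result is
\begin{equation}\label{eq:star}
A_n-\Psi_n\M_n=O_P^*(n^{-\kappa})\quad\text{on }\K .
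\end{equation}
This gives (a). Applied on a larger compact set, it also gives (b).

For fixed $\delta$, dominated convergence shows that $\sup_u\Var(G^{\alpha_n}_\delta(u)-G_\delta^0(u))\to0$. Hence $\M_\delta^{\alpha_n}-\M_\delta^0\to0$ in probability, locally uniformly. By (\ref{eq:cauchy}), both $\M_n-\M^{\alpha_n}_\delta$ and $\M-\M^0_\delta$ are $O_P(\delta^\zeta)$ on compact subsets of $\D_v$. Letting $n\to\infty$ and then $\delta\to0$ gives $\M_n-\M\to0$. If $\alpha_n\equiv0$, then $\M_n-\M=O_P(\delta_n^\zeta)$, so (\ref{eq:star}) also holds with $\M$. \hfill$\Box$

\subsection{Proofs of Theorems \ref{thm:edf} and \ref{thm:tail}}
Let $\Gamma=\{0\}$ or, under (M), $\Gamma=[0,\gamma_0]$. In the second case take the support of $\chi$ so small that $\Gamma+\ii\,{\rm supp}\,\chi\subset\D_v$. Put $Q_n=\Psi_n\M_n$ and, for $\gamma\in\Gamma$,
$$
H^\gamma(x)=e^{-\gamma^2\sigma_n^2/2}\int_{(-\infty,\gamma\sigma_n^2+x]}e^{\gamma y}\,d\hat F_n(y).
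$$
Its Fourier--Stieltjes transform is $\psi(t)=e^{-t^2\sigma_n^2/2}A_n(\gamma+\ii t)$. Let $\tilde H^\gamma$ vanish at $-\infty$ and have transform
$$
\tilde\psi(t)=\chi(t)e^{-t^2\sigma_n^2/2}Q_n(\gamma+\ii t).
$$
Since $\tilde\psi$ is Hermitian, $C^2$ and compactly supported, $\tilde H^\gamma$ is real and of bounded variation. Its derivative is $O_P(1)$, uniformly in $x$ and $\gamma$.

\begin{lem}\label{lem:tilt}
For some $\kappa>0$, $\sup_x|H^\gamma(x)-\tilde H^\gamma(x)|=O^*_P(n^{-\kappa})$ on $\Gamma$.
\end{lem}

\begin{proof}
We use Esseen's inequality \cite[Chapter V]{Pet}. If $H$ is bounded and nondecreasing, $\tilde H$ is differentiable and of bounded variation, and they have the same limits at $\pm\infty$, then for every $T>0$
\begin{equation}\label{eq:esseen}
\|H-\tilde H\|_\infty\le C\int_{-T}^T|\psi(t)-\tilde\psi(t)|\frac{dt}{|t|}+\frac CT\|\tilde H'\|_\infty .
\end{equation}
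To match the total masses, add $(\psi(0)-\tilde\psi(0))\chi(t)$ to $\tilde\psi$. By (\ref{eq:star}), this changes $\tilde\psi$, $\tilde H^\gamma$ and its derivative by $O^*_P(n^{-\kappa})$.

For $|t|\le n^{-2}$ we have $|\psi(t)-\psi(0)|=|t|\,O_P^*(n)$, because $\max_i|\hat\ve_i|=O_P(n)$ and $\psi(0)=O_P^*(1)$. Also $|\tilde\psi(t)-\tilde\psi(0)|=|t|\,O_P(1)$, by (\ref{eq:Psi}) and Cauchy's estimates. This range contributes $O_P^*(1/n)$ to the integral. The range $n^{-2}\le|t|\le t_0$ contributes $O_P^*(n^{-\kappa}\log n)$, by (\ref{eq:star}).

Now let $t_0\le|t|\le n^{1/10}$ and $z=\gamma+\ii t$. Here $\tilde\psi=O_P^*(n^{-\kappa})$, since $\sigma_n^2\ge c\log n$. For $n^{1/4}\le k<m$, $|zc_k|$ is uniformly small. The law of $\eta$ tilted by $\gamma c_k$ has variance near $1$ and a bounded third absolute moment. Hence $|\E e^{zc_k\eta}|\le e^{-t^2c_k^2/4}\E e^{\gamma c_k\eta}$, and
\begin{equation}\label{eq:high}
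|\Lambda_m(z)|\le n^{-c}\Lambda_m(\gamma).
\end{equation}
By (\ref{eq:forecast}), it follows that $e^{-t^2\sigma_n^2/2}\E\|\mu^z_m\|_*\le Cn^{-c}$. Moreover, $|\E[e^{z\ve_i}|\HH_{i-k}]|\le\E[e^{\gamma\ve_i}|\HH_{i-k}]$. So the proof of Lemma \ref{lem:tele}(a), with (\ref{eq:Lp}) taken at the real point $\gamma$, gives $e^{-t^2\sigma_n^2/2}\E\|\mu_0^z-\mu^z_m\|_*\le C\delta_n^\zeta$. Now (\ref{eq:parts}) and (\ref{eq:slope}) give $\psi(t)=|t|\,O_P^*(n^{-\kappa})$. We may assume $\kappa\le1/5$, and we take $T=n^{\kappa/2}$ in (\ref{eq:esseen}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edf}]
The transform of $\tilde H^0$ is $\chi(t)\Lambda_n(\ii t)\bigl(1+\sum_{r\ge2}\Z_{n,r}(\ii t)^r\bigr)$. By Cauchy's estimates, $\sup_r\varrho^r|\Z_{n,r}|$ is finite and $O_P(1)$ for each $\varrho<v^{-1/2}$. The series therefore converges geometrically on the support of $\chi$, and can be inverted term by term. The $r$th term gives $(-1)^r\Z_{n,r}F_{n,r}$. The first term gives a function within $O(n^{-\kappa})$ of $F_n$, by (\ref{eq:esseen}) and (\ref{eq:high}). Lemma \ref{lem:tilt} now yields the expansion. The terms with $r>R$ add up to at most $O_P(1)\int|t|^Re^{-t^2\sigma_n^2/2}dt$, and differentiation adds a factor $|t|$ to the integrand.
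\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Let $J(x)=\tilde H^\gamma(x)-Q_n(\gamma)\Phi(x/\sigma_n)$. By Cauchy's estimates, its transform is bounded by $O_P(1)|t|e^{-t^2\sigma_n^2/2}$, uniformly in $\gamma$. Hence $\|J\|_\infty=O_P(\sigma_n^{-1})$ and $\|J'\|_\infty=O_P(\sigma_n^{-2})$. We have
\begin{align*}
e^{\gamma^2\sigma_n^2/2}\bigl(1-\hat F_n(\gamma\sigma_n^2)\bigr)&=\int_{(0,\infty)}e^{-\gamma x}dH^\gamma(x),\\
e^{\gamma^2\sigma_n^2/2}\bigl(1-\Phi(\gamma\sigma_n)\bigr)&=\int_0^\infty e^{-\gamma x}d\Phi(x/\sigma_n)\ge\frac c{1+\gamma\sigma_n}.
\end{align*}
Since $|\int_0^\infty e^{-\gamma x}dJ|\le\min(2\|J\|_\infty,\|J'\|_\infty/\gamma)$, the function $J$ contributes $O_P(\sigma_n^{-1})$ to the ratio. The difference $H^\gamma-\tilde H^\gamma$ contributes $O^*_P(\sigma_nn^{-\kappa})$. This stays negligible when summed over a grid in $\Gamma$ of mesh $\sigma_n^{-4}$, so the claim holds on the grid. Between neighbouring grid points, $1-\Phi(\gamma\sigma_n)$ changes by a factor $1+O(\sigma_n^{-2})$, and $Q_n$ changes by $O_P(\sigma_n^{-4})$. Monotonicity of $\hat F_n$ extends the claim to $\Gamma$.

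For real $0<\gamma<\sqrt{2/v}$ we have $\Psi_n(\gamma)\ge c$ and $\M(\gamma)>0$. So $\max_i\hat\ve_i>\gamma\sigma_n^2$ with probability tending to one. If $\lambda\ge0$, then $\sigma_n^2\sim v\log n$. For $\gamma>\sqrt{2/v}$, (\ref{eq:forecast}) then gives $P(\max_i\ve_i>\gamma\sigma_n^2)\le Cne^{-\gamma^2\sigma_n^2/2}\to0$. Since $\max_i|\hat\ve_i-\ve_i|=O_P(1)$, the last claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}\label{sec:clt}
Let $U_i=e^{\ii t\ve_i}$, and let $a_n^2=n$ in case (a) and $a_n^2=n\log n$ in case (b).

\emph{The variance.} We have $\ve_h-\ve_0=\sum_{k<h}c_k\eta_{h-k}-\sum_{k\ge0}(c_k-c_{k+h})\eta_{-k}$. Its variance is
$$
2\sigma_h^2+\sum_{0\le k<h}(c_{k+h}^2-2c_kc_{k+h})+\sum_{k\ge h}(c_k-c_{k+h})^2 .
$$
By (E), $\sigma_h^2-\log h$ converges, and the two sums converge as Riemann sums. The product of the factors (\ref{eq:factor}) over the coefficients of $\ve_h-\ve_0$ tends to $\lim_h|\Psi_h(\ii t)|^2$, by dominated convergence. Thus $h^{t^2}\rho_t(h)$ has a finite nonnegative limit. If $\eta$ has a positive characteristic function, this limit and all the $\rho_t(h)$ are positive. In both cases, summing covariances gives
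\begin{equation}\label{eq:var}
\E\Bigl|\sum_{i=1}^nU_i\Bigr|^2=(\tau^2+o(1))a_n^2 .
\end{equation}

\emph{Martingale approximation.} Let $P_j=\E[\,\cdot\,|\HH_j]-\E[\,\cdot\,|\HH_{j-1}]$. For $j>-n$ and $0\le l<n$,
\begin{equation}\label{eq:Pj}
P_jU_{j+l}=\Lambda_l(\ii t)\bigl(e^{\ii tc_l\eta_j}-\E e^{\ii tc_l\eta}\bigr)V_{j,l},\qquad V_{j,l}=e^{\ii t\E[\ve_{j+l}|\HH_{j-1}]},
\end{equation}
so $|P_jU_{j+l}|\le C(1+l)^{-(1+t^2)/2}(1+|\eta_j|)$. Put $R=\exp((\log n)^{1/3})$, $m=\lfloor n/R\rfloor$ and $D_j=\sum_{l<m}P_jU_{j+l}$. Write $U_i=\sum_{l<n}P_{i-l}U_i+\E[U_i|\HH_{i-n}]$. For each $l$ the projections are orthogonal in $i$. Hence, uniformly in $N\le n$,
\begin{equation}\label{eq:approx}
\Bigl\|\sum_{i=1}^N(U_i-D_i)\Bigr\|_2\le C\Bigl(\sqrt m\log n+\sqrt n\sum_{m\le l<n}l^{-(1+t^2)/2}+n^{1-t^2/2}\Bigr)=o(a_n).
\end{equation}
The first term accounts for the ends of the sum. For $|t|=1$ we used $\log R=o(\sqrt{\log n})$.

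\emph{Conditional covariances.} By (\ref{eq:Pj}), the conditional expectations of $|D_j|^2$, $D_j^2$ and $D_j\eta_j$ given $\HH_{j-1}$ are linear combinations of $V_{j,l}\overline{V_{j,l'}}$, of $V_{j,l}V_{j,l'}$ and of $V_{j,l}$, respectively, with $l,l'<m$. The coefficients are deterministic and independent of $j$, and their moduli add up to $O(\log^2n)$.

Let $V_j$ be one of these terms, and $m'=\lfloor n/\sqrt R\rfloor$. By Lemma \ref{lem:lag}, replacing $V_j$ by $\E[V_j|\HH_{j-m'}]$ changes $n^{-1}\sum_{j\le N}V_j$ by $O(R^{-1/4})$ in $L^2$. For terms of the second and third kind, the coefficient of $\eta_{j-k}$ in the phase is of exact order $k^{-1/2}$ when $m\le k<m'$. Hence $|\E[V_j|\HH_{j-m'}]|\le C(m/m')^c$. A term of the first kind is stationary, with phase $t\sum_{k\ge1}(c_{k+l}-c_{k+l'})\eta_{j-k}$. The part $k\ge m'$ of this phase has $L^2$ norm $O(m/m')$, so $\|\E[V_j|\HH_{j-m'}]-\E V_j\|_2=O(m/m')$.

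Now $R^{-c}\log^2n\to0$. Also $n\E|D_1|^2=(\tau^2+o(1))a_n^2$, by (\ref{eq:var}) and (\ref{eq:approx}). Therefore, in probability,
$$
a_n^{-2}\sum_{j\le nu}\E[|D_j|^2|\HH_{j-1}]\to\tau^2u,\qquad0\le u\le1,
$$
while the corresponding sums for $D_j^2$ and $D_j\eta_j$ are $o_P(n)$. Lyapunov's condition holds, because $\E|D_j|^4\le C\log^4n$.

\emph{Conclusion.} Set $D_j=0$ for $j\le0$. Apply the martingale functional central limit theorem \cite[Theorem 7.1.4]{EK} to $(D_j/a_n,\eta_j/\sqrt n)$, $-Ln\le j\le n$, for each $L$. It shows that $a_n^{-1}\sum_{j\le nu}D_j$ converges weakly, jointly with $B$, to $\tau\tilde W(u)$, where $\tilde W$ is a circular complex Brownian motion independent of $B$.

By Lemma \ref{lem:couple} and (\ref{eq:proj}), $\|\Delta_n-\Delta\|_{C^1}\to0$ in probability, where $\Delta=\lim\Pi G^0_\delta$ is a measurable function of $B$. The law of $B$ does not depend on $n$, so $\Delta_n$ may be included in the joint convergence. Integration by parts and (\ref{eq:approx}) give
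$$
a_n^{-1}\sum_{i=1}^ne^{-\ii t\Delta_n(i/n)}U_i\stackrel d\to\tau\int_0^1e^{-\ii t\Delta(u)}d\tilde W(u).
$$
Given $B$, the limit has the law of $\tau N$. Finally, by Taylor's formula and (\ref{eq:X}), inserting the factors $e^{-\ii t\theta X_i^\perp}$ changes the sum by $O_P(|\theta|\sqrt n+\theta^2n)=O_P(\log n)$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{vBE} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \textit{Ann. Math. Statist.} \textbf{36}, 299--303.

\bibitem{Big} Biggins, J. D. (1992). Uniform convergence of martingales in the branching random walk. \textit{Ann. Probab.} \textbf{20}, 137--151.

\bibitem{BL} Biskup, M. and Louidor, O. (2019). On intermediate level sets of two-dimensional discrete Gaussian free field. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{55}, 1948--1987.

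\bibitem{Bog} Bogachev, V. I. (1998). \textit{Gaussian Measures}. American Mathematical Society, Providence.

\bibitem{CL} Chan, N. H. and Ling, S. (2008). Residual empirical processes for long and short memory time series. \textit{Ann. Statist.} \textbf{36}, 2453--2470.

\bibitem{DT} Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. \textit{Ann. Statist.} \textbf{17}, 1767--1783.

\bibitem{DK} Duffy, J. A. and Kasparis, I. (2021). Estimation and inference in the presence of fractional $d=1/2$ and weakly nonstationary processes. \textit{Ann. Statist.} \textbf{49}, 1195--1217.

\bibitem{EK} Ethier, S. N. and Kurtz, T. G. (1986). \textit{Markov Processes: Characterization and Convergence}. Wiley, New York.

\bibitem{FLR} Fyodorov, Y. V., Le Doussal, P. and Rosso, A. (2012). Counting function fluctuations and extreme value threshold in multifractal patterns: the case study of an ideal $1/f$ noise. \textit{J. Stat. Phys.} \textbf{149}, 898--920.

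\bibitem{HN} Hager, P. and Neuman, E. (2022). The multiplicative chaos of $H=0$ fractional Brownian fields. \textit{Ann. Appl. Probab.} \textbf{32}, 2139--2179.

\bibitem{HH} Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages. \textit{Ann. Statist.} \textbf{24}, 992--1024.

\bibitem{Jeg} Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. \textit{Ann. Probab.} \textbf{32}, 1771--1795.

\bibitem{Jun} Junnila, J. (2020). On the multiplicative chaos of non-Gaussian log-correlated fields. \textit{Int. Math. Res. Not.} \textbf{2020}, 6169--6196.

\bibitem{JSW} Junnila, J., Saksman, E. and Webb, C. (2019). Decompositions of log-correlated fields with applications. \textit{Ann. Appl. Probab.} \textbf{29}, 3786--3820.

\bibitem{KMS} Kabluchko, Z., Marynych, A. and Sulzbach, H. (2017). General Edgeworth expansions with applications to profiles of random trees. \textit{Ann. Appl. Probab.} \textbf{27}, 3478--3524.

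\bibitem{Kah} Kahane, J.-P. (1985). Sur le chaos multiplicatif. \textit{Ann. Sci. Math. Qu\'ebec} \textbf{9}, 105--150.

\bibitem{KK} Kim, Y. H. and Kriechbaum, X. (2024). Absolute continuity of non-Gaussian and Gaussian multiplicative chaos measures. Preprint.

\bibitem{KMT} Koml\'os, J., Major, P. and Tusn\'ady, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{34}, 33--58.

\bibitem{Lac} Lacoin, H. (2023). Convergence for complex Gaussian multiplicative chaos on phase boundaries. arXiv:2301.05274.

\bibitem{LRV} Lacoin, H., Rhodes, R. and Vargas, V. (2015). Complex Gaussian multiplicative chaos. \textit{Comm. Math. Phys.} \textbf{337}, 569--632.

\bibitem{LK} Lorek, P. and Kulik, R. (2011). Empirical process of residuals for regression models with long memory errors. arXiv:1102.4368.

\bibitem{Pet} Petrov, V. V. (1975). \textit{Sums of Independent Random Variables}. Springer, Berlin.

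\bibitem{Wu} Wu, W. B. (2003). Empirical processes of long-memory sequences. \textit{Bernoulli} \textbf{9}, 809--831.
\end{thebibliography}
\end{document}
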